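# Integrating external controls in randomized trials with no added bias and strictly smaller variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls can be used in a randomized trial without assuming exchangeability if they only inform the outcome model. Karlsson et al. (2024) combined such an estimator with the trial-only augmented inverse probability weighting estimator and showed that the combination is asymptotically no less efficient than either. Their theorem requires the two outcome fits to have different limits, which excludes exchangeable controls with correct models. We show that its conclusion can fail near the excluded case. We then construct an estimator that keeps the asymptotic guarantee without this exclusion and has exactly the same expectation as the trial-only estimator. If the control outcome model has $d\ge3$ coefficients, its actual variance is strictly smaller than that of the trial-only estimator for every external data set, once the trial size exceeds a threshold that does not depend on the external data. The working models may be misspecified and the outcomes need not be normal. In a Gaussian benchmark, the estimator obtains more than the fraction $1-2/d$ of the variance reduction available to any method that adds no bias. For $d\le2$, no such method can gain at the same order without losing elsewhere.

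## 1 Introduction

Small randomized trials are often analyzed together with data on patients who received the control treatment elsewhere. Pooling these patients with the trial controls can bias the analysis. A safer approach uses them only to predict outcomes and lets randomization correct the predictions (Schuler et al., 2022; Gagnon-Bartsch et al., 2023).

Karlsson et al. (2024) call such estimators *randomization-aware*. Their main result, Theorem 2, says that an estimated linear combination of a randomization-aware estimator and the trial-only estimator has asymptotic variance no larger than either component. Related guarantees have since been given for several prediction models (De Bartolomeis et al., 2025), calibration estimators (Ma et al., 2026), and models of distribution shift (Shan et al., 2026). These results compare limiting variances, which need not order actual variances. Mani et al. (2026) show that a closely related estimator can be worse than its baseline at every sample size. Moreover, with correct outcome models, any benefit or harm from improving the outcome fit lies beyond the limiting variance.

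Here, we obtain a strict inequality between actual variances that holds simultaneously for all external data sets (Theorem 1). We also bound what any method that adds no bias can achieve (Theorem 2).

The underlying idea is to apply James and Stein (1961) shrinkage to the outcome model. That shrinking nuisance coefficients can improve a scalar estimate is due to Brown (1990). The closest result is that of Spiess (2017), who dominates the least-squares treatment effect estimator in a correct linear model with Gaussian covariates and homoscedastic Gaussian errors. Dalalyan (2005) uses shrinkage for second-order efficiency in a Gaussian shift model. Chen et al. (2015) shrink toward an external regression, and Hansen (2016) gives an asymptotic theory, both for vector targets. Our dominance result needs neither normality nor a correct model. We know of no earlier result of this kind for the fitted trial-only estimator.

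## 2 Study design, data, and causal estimand

**Trial data:** We observe independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)$ with law $P$. Here $X$ denotes baseline covariates, $A\in\{0,1\}$ the treatment, and $Y$ the outcome.

**External data:** The external data $\mathcal E$ are independent of the trial. Their size and distribution are otherwise arbitrary.

**Causal estimand:** With potential outcomes $Y^0,Y^1$, the target is the average treatment effect in the trial population, $\tau=E[Y^1-Y^0]$.

**Notation:** Bars denote trial averages, dots denote derivatives in the model parameter, and $|\cdot|$ is the Euclidean or operator norm. Variances are scaled by the trial size $n$. Results are uniform over a family $\mathcal P$ of trial laws satisfying the conditions below with common constants $L,L_1,L_2,\dots$. The family may consist of one law.

## 3 Identification and estimation from the trial alone

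### 3.1 Identification

*Condition 1:* $Y=Y^A$ and $(Y^0,Y^1)\perp A\mid X$. The propensity score $e(X)=\Pr[A=1\mid X]$ is known and lies in $[1/L,1-1/L]$.

Let $g_a(X;\beta_a)$ be working outcome models. The parameter $\beta=(\beta_0,\beta_1)$ lies in a known compact convex set $\mathcal B=\mathcal B_0\times\mathcal B_1$, with $\mathcal B_0\subset\mathbb R^d$. Define
$$
m(O;\beta)=\frac{A}{e}(Y-g_1)+g_1-\frac{1-A}{1-e}(Y-g_0)-g_0 .
$$
Under Condition 1, $E\,m(O;\beta)=\tau$ for every $\beta$.

### 3.2 The trial-only estimator

Given estimating functions $s(O;\beta)$, one for each parameter, let $\hat\beta$ minimize $|\bar s(\beta)|$ over $\mathcal B$. The trial-only estimator is
$$
T=\frac1n\sum_{i=1}^n m(O_i;\hat\beta).
$$
We also fix a vector of covariate functions $b(X)\in\mathbb R^d$, usually the regressors of the control model.

*Condition 2:* The functions $s,m,g_0$ are three times continuously differentiable in $\beta$. These functions, their derivatives, and $b$ are bounded over $\mathcal B$ by an envelope $H(O)$ with $EH^p\le L_p$ for all $p$.

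*Condition 3:* There is $\beta^\dagger\in\mathcal B$, at distance at least $1/L$ from the boundary, with $Es(O;\beta^\dagger)=0$ and $|Es(O;\beta)|\ge|\beta-\beta^\dagger|/L$ on $\mathcal B$.

Functions written without a parameter are evaluated at $\beta^\dagger$. Put $\Gamma=E\dot s$. The influence functions of $\hat\beta$ and $T$ are $\psi=(\psi_0,\psi_1)=-\Gamma^{-1}s$ and $\phi=m-\tau$.

## 4 Using external controls through a linear combination

### 4.1 The existing guarantee

Let $w=\{A-e(X)\}/\{1-e(X)\}$. Replacing the fitted control model $\hat g_0$ by a function $h$ gives the randomization-aware estimator
$$
\hat\tau(h)=T-\frac1n\sum_i w_i\{h(X_i)-\hat g_0(X_i)\}.
$$
Karlsson et al. (2024) fit $\hat h^*$ by weighted regression on all controls. If $h^\dagger$ and $g_0^\dagger$ are the limits of the two fits, then $\lambda\hat\tau(\hat h^*)+(1-\lambda)T$ has asymptotic variance
$$
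\sigma^2_\lambda=\operatorname{Var}\{\phi-\lambda w(h^\dagger-g_0^\dagger)\}.
$$
Write $\sigma_g^2$ and $\sigma_h^2$ for its values at $\lambda=0$ and $\lambda=1$. Their combined estimator, which we denote by $\hat\tau_K$, chooses $\lambda$ to minimize a sandwich estimate of the variance. Their theorem states that, if $h^\dagger\ne g_0^\dagger$, it is asymptotically normal with variance $\min_\lambda\sigma_\lambda^2$.

### 4.2 Behavior near exchangeability

**Gaussian benchmark:** Let $e$ be constant. Let $b$ be bounded, with first coordinate 1 and $E[bb^\top]=I$. In the trial, $Y=b^\top\beta_A+\epsilon$, with independent standard normal errors and $\beta$ interior to $\mathcal B$. Each arm is fitted by least squares. There are $N$ external controls, with the same covariate and error laws and with coefficient $\beta_0+\delta/\sqrt n$. Their share of all controls satisfies
$$
N/\{N+(1-e)n\}\to r\in(0,1).
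$$
Exchangeability means $\delta=0$. With a constant participation model, which is correct here, $\hat h^*$ is the pooled least-squares fit.

The following result shows that the existing guarantee is not uniform (see Supplementary Material A.2 for the proof).

**Proposition 1.** *In the benchmark with $e=1/2$, for every $d\ge1$ there is $\delta$ such that $\sqrt n(\hat\tau_K-\tau)$ converges in distribution to a variable with nonzero mean and second moment greater than $\sigma_g^2$.*

The estimated weight is then of order $\sqrt n$. As a result, $\hat\tau_K$ has the weakness known for combinations of biased and unbiased estimators (Oberst et al., 2022).

## 5 A new estimation approach using external controls

We add two corrections to $T$. The first shrinks the control model toward the external fit and always lowers the variance. The second recovers any reduction in limiting variance, at a cost too small to cancel the first.

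### 5.1 A class of corrections that add no bias

Put $\xi=wb(X)$. If $v_{-i}$ is computed without observation $i$, randomization gives $E[\xi_i^\top v_{-i}\mid\mathcal E]=0$. This is the leave-one-out principle of Wu and Gagnon-Bartsch (2018). The variance effect of such corrections depends on
$$
\Omega=E[\xi\xi^\top],\qquad \kappa=E[\phi\xi],\qquad B=\tfrac12E[\psi_0\xi^\top],\qquad z=\psi_0-B\Omega^{-1}\xi,
$$
$$
k=E[\xi\dot m^\top]\psi+E[\xi\psi^\top]\dot m,\qquad M=-E[zk^\top],\qquad V=E[zz^\top].
$$
Note that $E[z\xi^\top]=B$.

*Condition 4:* $|\Omega^{-1}|\le L$ and $|M^{-1}|\le L$. Each law in $\mathcal P$ has either $\kappa=0$ or $|\kappa|\ge1/L$.

The requirement on $\kappa$ is no restriction for a single law. In two common settings, the whole condition reduces to ordinary rank conditions (see Supplementary Material A.3). Write $V_0=E[\psi_0\psi_0^\top]$.

**Lemma 1.** *(a) Suppose $e$ is constant and $g_a=b^\top\beta_a$ is fitted by least squares in each arm. Then $\kappa=0$ and $M=V_0\Omega$, whatever the true outcome regressions are.*

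*(b) Suppose both working models are correct and $E[s\mid X,A]=0$, with each arm fitted from its own observations. Then $\kappa=0$, $B=0$, and $M=V_0E[w^2\dot g_0b^\top]$.*

The factor $1/2$ in $B$ is what makes the misspecification terms cancel in (a).

### 5.2 A shrinkage correction

Let $d\ge3$, and let $\hat\gamma\in\mathcal B_0$ be any function of $\mathcal E$. The natural choice is the control model fitted to the external controls. Define
$$
Q=M^{-\top}\Omega M^{-1},\qquad \nu=\operatorname{tr}(QB\Omega^{-1}B^\top),\qquad c=\nu+\operatorname{tr}(QV)/d .
$$
Estimate these quantities by replacing expectations with sample means and $\beta^\dagger$ with $\hat\beta$. Let $\tilde\beta$ be the projection of $\hat\beta_0-\hat B\hat\Omega^{-1}\bar\xi$ onto $\mathcal B_0$. For $x=\sqrt n(\tilde\beta-\hat\gamma)$, set
$$
t=\frac{|x|^2}{n\operatorname{diam}(\mathcal B_0)^2},\qquad
\omega(t)=\left\{\frac{(1+\sqrt n)^t}{1+t\sqrt n}\right\}^{1/8},\qquad
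f=\frac{(d-2)\,\omega(t)}{\hat c+x^\top\hat Qx},\qquad v=f\hat M^{-1}x .
$$
Apart from $\omega$, this is a matrix shrinkage rule of the type studied by Berger (1976). Since $t\in[0,1]$, Bernoulli's inequality gives $\omega\le1$. The taper $\omega$ tends to one when $x$ is bounded. Its purpose is to control the remainder terms when the external fit is far from the trial fit. It uses boundedness of the parameter set, as in the second-order theory of Levit (1980).

Let $v_{-i}$ be $v$ computed without observation $i$, keeping $n$ unchanged in the formulas. Set it to zero if it is undefined or its norm exceeds $n$. The correction is
$$
D=n^{-3/2}\sum_{i=1}^n\xi_i^\top v_{-i}.
$$
Below, $C$ and $n_0$ depend only on $\mathcal B$ and the constants in the conditions. The next lemma is proved in Supplementary Material A.4.

**Lemma 2.** *Under Conditions 1–4, if $\kappa=0$ and $n\ge n_0$, then for every value of $\mathcal E$,*
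$$
\operatorname{Var}(T+D\mid\mathcal E)\le\operatorname{Var}(T)-\frac{1}{Cn^2\,(1+n|\beta_0^\dagger-\hat\gamma|^2)^{9/8}} .
$$

### 5.3 A validated first-order correction

Split the trial into blocks $I_1,\dots,I_5$ whose sizes differ by at most one, with indices taken modulo 5. The cyclic arrangement follows an idea of Avramidis and Wilson (1993). For each $j$, proceed as follows.

1. On $I_{j+2}$, compute the trial-only fit $\hat\beta^{(j)}$ and its control model $\hat g_{0j}$. From $I_{j+2}$ and $\mathcal E$, obtain a predictor $\hat h_j$ by any algorithm whose output is bounded by $H$. Put $b_j=(b^\top,\hat h_j-\hat g_{0j})^\top$.
2. Over $|\lambda|\le\log n$, maximize the mean on $I_{j+1}$ of
$$
2m(O;\hat\beta^{(j)})\,w\lambda^\top b_j-(w\lambda^\top b_j)^2 .
$$
3. If the maximum is at least $n^{-1/4}$, accept the maximizer as $\hat\lambda_j$. Otherwise set $\hat\lambda_j=0$. Put $u_j=\hat\lambda_j^\top b_j$.

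The second correction is
$$
F=\sum_{j=1}^5F_j,\qquad F_j=-\frac1n\sum_{i\in I_j}w_iu_j(X_i).
$$
Its worst-case cost is small (see Supplementary Material A.5).

**Lemma 3.** *Under Conditions 1–4, for $n\ge n_0$ and every value of $\mathcal E$,*
$$
\operatorname{Var}(T+D+F\mid\mathcal E)\le\operatorname{Var}(T+D\mid\mathcal E)+n^{-4}.
$$

### 5.4 The combined estimator

Our estimator is $\tilde\tau=T+D+F$. The main result is proved in Supplementary Material A.6.

**Theorem 1.** *Suppose Conditions 1–4 hold and $d\ge3$.*

*(a) For every $n\ge5$, $E[\tilde\tau\mid\mathcal E]=E[T]$.*

*(b) For all $n\ge n_0$, all $P\in\mathcal P$, and every value of $\mathcal E$,*
$$
\operatorname{Var}(\tilde\tau\mid\mathcal E)\le\operatorname{Var}(T)-\frac{1}{Cn^2\,(1+n|\beta_0^\dagger-\hat\gamma|^2)^{9/8}} .
$$
*In particular, $\tilde\tau$ has strictly smaller mean squared error than $T$, both conditionally and unconditionally.*

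*In the remaining parts, $P$ is fixed and the law of $\mathcal E$ may change with $n$.*

*(c) If $\|\hat h_j-h^\dagger\|_{L^2(P)}=o_p(1/\log n)$ for each $j$, then $\sqrt n(\tilde\tau-\tau)\to N(0,\sigma_*^2)$ in distribution, where*
$$
\sigma_*^2=\min_{\lambda\in\mathbb R,\ y\in\mathbb R^d}\operatorname{Var}\{\phi-\lambda w(h^\dagger-g_0^\dagger)-y^\top\xi\}\le\min_\lambda\sigma_\lambda^2\le\min\{\sigma_g^2,\sigma_h^2\}.
$$
*The case $h^\dagger=g_0^\dagger$ is included. The sample variance of the $n$ values $m(O_i;\hat\beta)-w_iu_j(X_i)$, $i\in I_j$, is consistent for $\sigma_*^2$.*

*(d) Suppose $\sqrt n(\beta_0^\dagger-\hat\gamma)\to\zeta$ in distribution. Let $q=(\zeta+Z)^\top Q(\zeta+Z)$, with $Z\sim N(0,V)$ independent of $\zeta$. Then*
$$
\liminf_n n^2\{\operatorname{Var}(T)-\operatorname{Var}(\tilde\tau)\}\ge(d-2)\,E\!\left[\frac{(d-2)(q-\nu)+2dc}{(c+q)^2}\right]>0 .
$$

Taking $\hat h_j$ to be the fit of Karlsson et al. (2024), computed from $I_{j+2}$ and one fifth of the external controls, part (c) recovers their guarantee. It also covers the sequences in Proposition 1. Part (d) gives a gain in the case they exclude: exchangeable controls and a correct control model, fitted externally at the root-$n$ rate.

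The estimator $T$ may itself have bias of order $1/n$. Theorem 1 also holds with $T$ replaced throughout by $n^{-1}\sum_i m(O_i;\hat\beta_{-i})$. In that version, $\tilde\tau$ is exactly unbiased.

## 6 How much external controls can contribute

The gain in Theorem 1(d) is of order $n^{-2}$ and requires $d\ge3$. We now show, in the Gaussian benchmark, that both features are unavoidable.

Call a finite-variance estimator $S$ *bias-preserving* if $ES=ET$ for every benchmark external law and every trial law with propensity $e$ under which $Y$ has all moments. Fix a density $\pi$ whose square root is smooth and compactly supported in the interior of $\mathcal B$. Define the gain
$$
G_n(\delta)=n^2\int\{\operatorname{Var}_{\beta,\delta}(T)-\operatorname{Var}_{\beta,\delta}(S)\}\,\pi(\beta)\,d\beta .
$$
The support of $\pi$ can be arbitrarily small. Averaging only removes gains from guessing $\beta$. Call $S$ *harmless* if $\liminf_n\inf_{|\delta|\le K}G_n(\delta)\ge0$ for every $K$. Put $\mu=e/(1-e)^2$. The following result is proved in Supplementary Material A.7.

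**Theorem 2.** *In the Gaussian benchmark:*

*(a) Every bias-preserving estimator has $\limsup_nG_n(0)\le dr\mu$. The inequality is strict if the estimator is harmless.*

*(b) If $d\le2$, every harmless bias-preserving estimator has $G_n(0)\to0$.*

*(c) If $d\ge3$, take $\hat\gamma$ to be the external least-squares fit projected onto $\mathcal B_0$, and take bounded $\hat h_j$. Then $\tilde\tau$ is bias-preserving and harmless, and $\liminf_nG_n(0)>(d-2)r\mu$.*

Dividing a gain by $\sigma_g^2$ converts it into a number of trial participants (Hodges and Lehmann, 1970; see Kelley and Wager, 2026, for regression adjustment). With a constant treatment effect, $\mu/\sigma_g^2=e^2/(1-e)$. In a 1:1 trial, exchangeable external controls used without bias or harm are therefore worth between $r(d-2)/2$ and $rd/2$ participants.

## 7 Discussion

Under Conditions 1–4, with at least three control coefficients and a large enough trial, the trial-only estimator can be strictly improved without changing its expectation, whatever the external data are. With correct models the improvement is modest, and Theorem 2 shows that it must be.

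The results have limitations. Our moment and nondegeneracy conditions are stronger than those needed for a first-order limit, and $d$ is fixed. We have not evaluated $n_0$, and the value implied by the proof may be very large. The exact comparison is with $T$, while the comparison with $\hat\tau(\hat h^*)$ remains asymptotic. The best constant between $d-2$ and $d$ in Theorem 2 is not determined. We report no simulations.

# Supplementary Materials

## A Proofs

### A.1 Conventions and stochastic expansions

An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. We write $Z=O_*(a_n)$ if, outside a negligible event, every moment of $Z/a_n$ is bounded. Bounds are uniform over $\mathcal P$ and, when we condition on it, over $\mathcal E$.

By the Marcinkiewicz–Zygmund inequality, a centered mean of independent variables with bounded moments is $O_*(n^{-1/2})$. In A.4–A.6, every variable whose expectation we take has moments at most polynomial in $n$, and every rate is at least a negative power of $n$. Negligible events can therefore be discarded.

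Call a symmetric statistic $\hat\theta_n$ *stable*, with limit $\theta$ and mean-zero influence function $\iota=O_*(1)$, if
$$
\hat\theta_n=\theta+\bar\iota+O_*(n^{-1}),\qquad \hat\theta_n-\hat\theta_{n-1}=\iota(O_n)/n+O_*(n^{-3/2}).
$$

**Lemma A.1.** *The statistics $\hat\beta,\tilde\beta,\hat\Omega,\hat B,\hat M,\hat Q,\hat\nu,\hat c$ are stable. The first two have influence functions $\psi$ and $z$. The eigenvalues of $Q$ and the number $c$ are bounded above and away from zero.*

**Proof.** A grid of mesh $n^{-1/2}$, the moment bound, and the envelope on $\dot s$ give $\sup_\beta|\bar s(\beta)-Es(O;\beta)|\le n^{-1/4}$ outside a negligible event. Since $|\bar s(\hat\beta)|\le|\bar s(\beta^\dagger)|$, Condition 3 gives $|\hat\beta-\beta^\dagger|\le2Ln^{-1/4}$. It also gives $|\Gamma^{-1}|\le L$.

Outside another negligible event, the Jacobian of $\bar s$ is within $1/(2L)$ of $\Gamma$ on this ball. The interior minimizer $\hat\beta$ is therefore a root, and $|\hat\beta-\beta^\dagger|\le2L|\bar s(\beta^\dagger)|=O_*(n^{-1/2})$. Taylor's theorem gives the first expansion. Subtracting the equations for sample sizes $n$ and $n-1$ gives
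$$
n\{\Gamma+O_*(n^{-1/2})\}(\hat\beta_n-\hat\beta_{n-1})=-s(O_n;\hat\beta_{n-1}),
$$
which is the second.

Next let $u(O;\beta)$ and its first two derivatives have an envelope with bounded moments. Then $\bar u_n(\hat\beta_n)$ is stable with influence function $u-Eu+E[\dot u]\psi$. This follows from Taylor's theorem and the identity
$$
\bar u_n(\hat\beta_n)-\bar u_{n-1}(\hat\beta_{n-1})=\frac{u(O_n;\hat\beta_n)-\bar u_{n-1}(\hat\beta_n)}n+\bar u_{n-1}(\hat\beta_n)-\bar u_{n-1}(\hat\beta_{n-1}).
$$
Taylor's theorem also shows that stability is preserved by maps with two bounded derivatives near the limit. Each listed statistic is such a map of $\hat\beta$ and of means of this form. The projection defining $\tilde\beta$ is inactive outside a negligible event.

Finally, Condition 4 bounds the eigenvalues of $Q$. The inequality $|M^\top y|^2\le E|k|^2\,y^\top Vy$ bounds $V$, and hence $c$, from below. $\square$

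Differentiating $Em(O;\beta)=\tau$ gives $E\dot m=0$ and $E\ddot m=0$. Consequently,
$$
T=\tau+\bar\phi+O_*(n^{-1}).\tag{A.1}
$$
Similarly, $\sum_{j\ge2}\dot m(O_j;\hat\beta_{-1})=\sum_{j\ge2}\dot m_j+O_*(1)$. Expand $m(O_1;\hat\beta)$ around $\beta^\dagger$ and the other summands of $nT$ around $\hat\beta_{-1}$. Lemma A.1 then gives
$$
nT-\sum_{j\ge2}m(O_j;\hat\beta_{-1})=\tau+\phi_1+\frac1n\sum_{j\ge2}(\dot m_1^\top\psi_j+\dot m_j^\top\psi_1)+O_*(n^{-1}).\tag{A.2}
$$
In (A.2), subscripts on $\phi,\psi,\dot m$ index observations.

### A.2 Proof of Proposition 1

Let $\hat\theta$ be the trial control coefficient minus the pooled coefficient. Then
$$
\hat\tau(\hat h^*)-T=\bar\xi^\top\hat\theta .
$$
Let $\mathbf e_1$ be the first unit vector and take $\delta=-y\sqrt{2/r}\,\mathbf e_1$ with $y>0$. Up to $o_p(n^{-1/2})$, $\hat\theta$ is $r$ times the difference between the trial and external control coefficients. Hence
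$$
\sqrt n\,\big(T-\tau,\ \bar\xi,\ \hat\theta/\sqrt{2r}\big)\to(G,U,Z).
$$
The limit is Gaussian, with $G\sim N(0,\sigma_g^2)$ and $Z\sim N(y\mathbf e_1,I)$. The vector $U\sim N(0,I)$ is independent of $(G,Z)$. Since $E[\phi\psi_0]=-2\mathbf e_1$, we have $\operatorname{Cov}(G,Z)=-\sqrt{2r}\,\mathbf e_1$.

A sandwich covariance is the sum, over observations, of products of derivatives with respect to the observation's weight. It therefore obeys the product rule for $\bar\xi^\top\hat\theta$. The sandwich covariance of $(T,\bar\xi,\hat\theta)$ is consistent by the law of large numbers. Thus, jointly in distribution,
$$
n^{3/2}\widehat{\operatorname{Cov}}(T,\bar\xi^\top\hat\theta)\to-2rU_1,\qquad n^2\widehat{\operatorname{Var}}(\bar\xi^\top\hat\theta)\to2r(|U|^2+|Z|^2).
$$
The estimated weight is minus the estimated covariance divided by the estimated variance. Therefore
$$
\sqrt n(\hat\tau_K-\tau)\to G+\sqrt{2r}\,K,\qquad K=\frac{U_1\,U^\top Z}{|U|^2+|Z|^2}.
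$$
By symmetry, $EK=E[U_1^2Z_1/(|U|^2+|Z|^2)]>0$. Gaussian integration by parts shows that the limit has second moment
$$
\sigma_g^2+2r\,E[K^2-2\,\partial K/\partial Z_1].
$$
As $y\to\infty$, we have $yK\to U_1^2$ and $y^2\partial K/\partial Z_1\to-U_1^2$. Both are dominated by a multiple of $|U|^2$ on $\{|Z|\ge y/2\}$. The complement has exponentially small probability, and always $|K|\le|U|$ and $|\partial K/\partial Z_1|\le3$. Hence $y^2E[K^2-2\,\partial K/\partial Z_1]\to5$, and any large $y$ proves the claim. $\square$

### A.3 Proof of Lemma 1

(a) The residuals in each arm are orthogonal to $b$, and $E[w\mid X]=0$. Hence $\kappa=0$.

The derivatives of $m$ in $\beta_0$ and $\beta_1$ are $-\xi$ and $-(1-e)\xi/e$. Put $\psi_*=\psi_0+(1-e)\psi_1/e$ and $K=E[\psi_*\xi^\top]$. Then $k=-\Omega\psi_*-K^\top\xi$. Since $\psi_0\psi_1^\top=0$ and $E[z\xi^\top]=B$,
$$
M=(V_0-B\Omega^{-1}K^\top)\Omega+BK .
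$$
Both $\Omega\psi_*$ and $\xi$ are scalar multiples of $b$, so $\Omega K$ is symmetric. Therefore $\Omega^{-1}K^\top\Omega=K$ and $M=V_0\Omega$.

(b) Here $E[\phi\mid X,A]$ depends only on $X$, and $E[\psi\mid X,A]=0$. Thus $\kappa=0$, $B=0$, and $k=E[\xi\dot m^\top]\psi$. The formula follows from $\psi_0\psi_1^\top=0$ and $\partial m/\partial\beta_0=-w\dot g_0$. $\square$

### A.4 Proof of Lemma 2

We condition on $\mathcal E$. Steps 1 and 2 do not use $\kappa=0$.

**Step 1: size of the correction.** Put $x_0=\sqrt n(\beta_0^\dagger-\hat\gamma)$, and let $t_0$ be the corresponding value of $t$. Define
$$
\ell=\tfrac18\log(1+\sqrt n),\quad \rho^2=1+|x_0|^2,\quad \alpha=\frac{\omega(t_0)}{\rho^2},\quad \alpha^*=\alpha(1+\ell t_0),\quad \varepsilon=\frac{\rho+\ell^2}{\sqrt n}.
$$
We have $\rho\le C\sqrt n$ and, uniformly,
$$
C^{-1}\rho^{-9/4}\le\alpha\le\rho^{-2},\qquad \alpha^*\le C,\qquad \alpha\varepsilon=o(\alpha^*),\qquad \ell\alpha\varepsilon=o(1).\tag{A.3}
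$$
For the third statement, use $\rho/\sqrt n\le n^{-1/2}+C\sqrt{t_0}$ and $2\sqrt{\ell t_0}\le1+\ell t_0$.

Regard $f$ and $v$ as functions of $x$ and $\eta=(\hat M,\hat Q,\hat c)$. Call a sample *good* if $|x-x_0|\le n^{1/4}$ and all the statistics in Lemma A.1 are within $n^{-1/4}$ of their limits. A sample is good outside a negligible event. The corresponding region of $(x,\eta)$ is convex. On it, $t\le1$ for large $n$, because $\beta_0^\dagger$ is interior.

On this region, $|t-t_0|\le Cn^{-1/4}$, and $(1+t\sqrt n)/(1+t_0\sqrt n)$ is bounded above and away from zero. Since $\log\omega(t)=\ell t-\frac18\log(1+t\sqrt n)$, the same holds for $\omega(t)/\omega(t_0)$. With $\Lambda=1+|x-x_0|=O_*(1)$, it follows that
$$
C^{-1}\alpha\Lambda^{-2}\le f\le C\alpha\Lambda^2.\tag{A.4}
$$
Because $|x|\le C\sqrt n$, the first two $x$-derivatives of $\log f$ are at most $C\ell/(1+|x|)$ and $C\ell/(1+|x|)^2$. Its $\eta$-derivative is bounded. Hence
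$$
|v|+|\partial_\eta v|\le Cf|x|,\qquad |\partial_xv|\le C\ell f,\qquad |\partial_x^2v|\le C\ell^2f.\tag{A.5}
$$

**Step 2: deleting one observation.** The subscript $-12$ denotes deletion of observations 1 and 2. Let $J$ be $\partial_xv$ evaluated on that sample if it is good, and zero otherwise. Lemma A.1 gives
$$
x_{-1}-x_{-12}=n^{-1/2}z_2+O_*(n^{-1}),\qquad \eta_{-1}-\eta_{-12}=O_*(n^{-1}).
$$
Change $\eta$ first and then $x$, and use (A.4) and (A.5). This gives
$$
\sqrt n(v_{-1}-v_{-12})=Jz_2+O_*(\alpha\varepsilon),\qquad J=O_*(\ell\alpha),\qquad v_{-1}=O_*(\alpha\rho).\tag{A.6}
$$
The same argument compares $v_{-i}$ with the full-sample value $v$. Therefore
$$
D=n^{-1/2}\bar\xi^\top v+n^{-3/2}\sum_i\xi_i^\top(v_{-i}-v)=O_*(\ell/n).\tag{A.7}
$$

**Step 3: the change in variance.** Multiply (A.2) by $\xi_1^\top v_{-1}$ and integrate over $O_1$. Terms of (A.2) that do not involve $O_1$ contribute zero, and so does $\phi_1$ because $\kappa=0$. By symmetry,
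$$
n^2E[TD]=n^{3/2}E[T\xi_1^\top v_{-1}]=\frac{n-1}{\sqrt n}E[k_2^\top v_{-1}]+O(\alpha\rho/\sqrt n).
$$
Since $Ek=0$, we may subtract $v_{-12}$ from $v_{-1}$. The matrix $J$ is independent of $O_2$, so (A.6) and (A.3) give
$$
n^2E[TD]=-E\operatorname{tr}(JM)+o(\alpha^*).\tag{A.8}
$$

Integrating over $O_1$ or $O_2$ likewise gives the exact identity
$$
n^2ED^2=E[v_{-1}^\top\Omega v_{-1}]+(n-1)E[\xi_1^\top(v_{-1}-v_{-12})\,\xi_2^\top(v_{-2}-v_{-12})].
$$
Replacing $v_{-1}$ by $v_{-12}$ in the first term costs $O(\ell\alpha^2\rho/\sqrt n)$. The second term is $E[\xi_1^\top Jz_2\,\xi_2^\top Jz_1]+O(\ell\alpha^2\varepsilon)$. Both errors are $o(\alpha)$. Thus
$$
n^2ED^2=E[v_{-12}^\top\Omega v_{-12}+\operatorname{tr}\{(JB)^2\}]+o(\alpha).\tag{A.9}
$$

**Step 4: its sign.** From now on, evaluate all statistics on the sample $-12$ and restrict to the event that it is good. Replacing $M,\Omega,B$ by their estimates in (A.8) and (A.9) costs $O(n^{-1/4}\ell^2\alpha)=o(\alpha)$.

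Write $\hat q=x^\top\hat Qx$. Then $v^\top\hat\Omega v=f^2\hat q$ and $J=J_0+J_1$, where
$$
J_0=f\hat M^{-1}\Big(I-\frac{2xx^\top\hat Q}{\hat c+\hat q}\Big),\qquad J_1=f\hat M^{-1}x\,(\nabla_x\log\omega)^\top .
$$
We have $|J_1|\le Cf|x|^2n^{-1/2}\le Cn^{-1/2}$. Dropping $J_1$ from $\operatorname{tr}\{(J\hat B)^2\}$ therefore costs $o(\alpha)$ in expectation.

Put $K=\hat\Omega^{1/2}\hat M^{-1}$ and $\Pi=I-2(Kx)(Kx)^\top/(\hat c+\hat q)$. Since $K^\top K=\hat Q$, we have $|\Pi|\le1$ and $J_0=f\hat\Omega^{-1/2}\Pi K$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
$$
\operatorname{tr}\{(J_0\hat B)^2\}=f^2\operatorname{tr}\{(\Pi K\hat B\hat\Omega^{-1/2})^2\}\le f^2\|K\hat B\hat\Omega^{-1/2}\|_F^2=f^2\hat\nu .
$$
Compute $\operatorname{tr}(J\hat M)$ from $J_0+J_1$, and recall that $ED=0$. We obtain
$$
n^2\{\operatorname{Var}(T)-\operatorname{Var}(T+D)\}\ge E\Psi-o(\alpha^*),\tag{A.10}
$$
where $\Psi=0$ outside the good event and otherwise
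$$
\Psi=2f\left\{d-\frac{2\hat q}{\hat c+\hat q}+2\ell t-\frac{t\sqrt n}{4(1+t\sqrt n)}\right\}-f^2(\hat q+\hat\nu).
$$
Because $\hat\nu\le\hat c$ and $\omega\le1$, we have $f(\hat q+\hat\nu)\le d-2$. On the good event, therefore,
$$
\Psi\ge f\,(d-\tfrac52+4\ell t)>0 .
$$
With probability at least $1/2$, the sample is good and $\Lambda\le C$. On that event $f\ge\alpha/C$ and $\ell t\ge\ell t_0-o(1)$. Thus $E\Psi\ge\alpha^*/C$. For large $n$ this absorbs the remainder in (A.10), and (A.3) completes the proof. $\square$

### A.5 Proof of Lemma 3

Condition on $\mathcal E$. For a fixed function $u$, let
$$
\Delta(u)=E[2\phi wu-w^2u^2]=\sigma_g^2-\|\phi-wu\|_{L^2(P)}^2 .
$$
Condition also on the training block and apply the moment bound. Since $\hat\beta^{(j)}-\beta^\dagger=O_*(n^{-1/2})$ and $E[w\mid X]=0$, the validation criterion differs from $\Delta(\lambda^\top b_j)$ by $O_*(\ell^2n^{-1/2})$, uniformly over $|\lambda|\le\log n$. Outside a negligible event, this error is at most $n^{-1/4}/2$. Then
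$$
\Delta(u_j)\ge\tfrac12n^{-1/4}\,\mathbf 1(\text{accept}),\qquad \Delta(u_j)\ge\max_{|\lambda|\le\log n}\Delta(\lambda^\top b_j)-2n^{-1/4}.\tag{A.11}
$$

The variable $F_j$ uses only blocks $j,j+1,j+2$, and it has mean zero given the data outside block $j$. For $j\ne j'$, either $F_{j'}$ does not use block $j$ or $F_j$ does not use block $j'$. The $F_j$ are therefore orthogonal. Moreover, $E[\phi_{i'}w_iu_j(X_i)]=0$ for $i\in I_j$ and $i'\ne i$. Hence
$$
2E[\bar\phi F]+EF^2=-n^{-2}\sum_j|I_j|\,E\Delta(u_j).\tag{A.12}
$$

Let $R'=T+D-\tau-\bar\phi$. By (A.1) and (A.7), $R'=O_*(\ell/n)$. Also $F_j=O_*(\ell/\sqrt n)$. If $p_j$ is the probability of acceptance, Hölder's inequality gives
$$
|E[R'F_j]|\le C\ell^2n^{-3/2}p_j^{23/24}\le C\ell^2(n^{-11/8}p_j+n^{-35/8}).
$$
The last step follows by considering $p_j\ge n^{-3}$ and $p_j<n^{-3}$ separately. By (A.11) and (A.12), adding $F$ increases the variance by at most
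$$
\sum_jp_j\,(C\ell^2n^{-11/8}-C^{-1}n^{-5/4})+C\ell^2n^{-35/8}.
$$
This is at most $n^{-4}$ for large $n$. $\square$

### A.6 Proof of Theorem 1

(a) Each summand of $D$ and $F$ is $w_i$ times a function of $X_i$, the other observations, and $\mathcal E$. Its conditional mean is zero.

(b) If $\kappa=0$, combine Lemmas 2 and 3. The gain in Lemma 2 is at least $n^{-25/8}/C$, which absorbs $n^{-4}$.

If $|\kappa|\ge1/L$, take $\lambda=(\Omega^{-1}\kappa,0)$ in (A.11). This gives $E\Delta(u_j)\ge1/C$ for large $n$. By (A.1), (A.7), and (A.12), the variance then falls by at least $1/(Cn)$.

(c) Let $b^\dagger=(b^\top,h^\dagger-g_0^\dagger)^\top$. Let $wu^*$ be the $L^2(P)$ projection of $\phi$ on the span of the coordinates of $wb^\dagger$, so that $\|\phi-wu^*\|=\sigma_*$. Put $u_j^\dagger=\hat\lambda_j^\top b^\dagger$. By assumption, $\|w(u_j-u_j^\dagger)\|=o_p(1)$.

Apply the second part of (A.11) with a fixed coefficient vector representing $u^*$. This gives $\|\phi-wu_j\|\le\sigma_*+o_p(1)$, so the same holds for $u_j^\dagger$. Pythagoras' theorem gives $\|w(u_j^\dagger-u^*)\|=o_p(1)$, and hence $\|w(u_j-u^*)\|=o_p(1)$.

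Chebyshev's inequality, conditional on the data outside $I_j$, together with (A.1) and (A.7), now gives
$$
\tilde\tau-\tau=\frac1n\sum_i\{\phi_i-w_iu^*(X_i)\}+o_p(n^{-1/2}).
$$
The central limit theorem applies. By conditional Markov's inequality, the values in the variance estimator are within $o_p(1)$ of $\tau+\phi_i-w_iu^*(X_i)$ in empirical $L^2$ norm. This proves consistency.

(d) By (a), $\operatorname{Var}(\tilde\tau)=E\operatorname{Var}(\tilde\tau\mid\mathcal E)$. If $\kappa\ne0$, the limit is infinite by the proof of (b). If $\kappa=0$, average (A.10) over $\mathcal E$, using $\alpha^*\le C$. We have $x\to\zeta+Z$ in distribution and $t=O_p(1/n)$. Hence
$$
\Psi\to\frac{2(d-2)}{c+q}\Big(d-\frac{2q}{c+q}\Big)-\frac{(d-2)^2(q+\nu)}{(c+q)^2}=(d-2)\frac{(d-2)(q-\nu)+2dc}{(c+q)^2}.
$$
Since $\Psi\ge0$, Fatou's lemma and Lemma 3 give the bound. It is positive because $c\ge\nu$ and $c>0$. $\square$

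**The exactly unbiased version.** Let $T^\circ=n^{-1}\sum_im(O_i;\hat\beta_{-i})$. Stability gives $T^\circ-T=O_*(1/n)$, so (A.1) holds. Only (A.8) needs checking. Integrating over $O_1$ and $O_2$ gives
$$
\begin{aligned}
nE[T^\circ\xi_1^\top v_{-1}]={}&E[m(O_1;\hat\beta_{-1})\xi_1^\top v_{-1}]\\
&+(n-1)E[\{m(O_2;\hat\beta_{-2})-m(O_2;\hat\beta_{-12})\}\,\xi_1^\top(v_{-1}-v_{-12})].
\end{aligned}
$$
The expression in braces is $\dot m(O_2)^\top\psi(O_1)/n+O_*(n^{-3/2})$. Expanding the first term around $\beta^\dagger$, with $\kappa=0$, shows that the sum is $\frac{n-1}nE[k_2^\top v_{-1}]+O(\alpha\varepsilon/\sqrt n)$. Equation (A.8) follows as before.

### A.7 Proof of Theorem 2

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a Gaussian linear model with parameter $\vartheta$ and information matrix $\mathcal I$. Let the prior have a smooth compactly supported root density and information matrix $\mathcal J$. Then every estimator of $l^\top\vartheta$ has Bayes mean squared error at least
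$$
l^\top(\mathcal I+\mathcal J)^{-1}l=\max_y\{2l^\top y-y^\top(\mathcal I+\mathcal J)y\}.
$$
Below, $E_\delta$ includes averaging over $\pi$. Since $b$ is bounded and $N=O(n)$, the likelihood ratios between the models at $\delta$ and at $0$ have bounded second moments, in both directions, for bounded $\delta$. Convergence to zero in probability therefore transfers between these models.

**Step 1: reduction to estimating coefficients.** Put $W=S-T$ and $R=T-\tau-\bar\phi$. Let $\phi_X=b^\top(\beta_1-\beta_0)-\tau$. Keeping the external law fixed, multiply the trial covariate density by $1+y\phi_X$, and shift the treated and control outcomes by $y/e$ and $-y/(1-e)$. This path has score $\phi$, and its likelihood ratio is differentiable in $L^2$. Differentiating $EW=0$ along it gives $E[\bar\phi W]=0$. Therefore
$$
G_n(\delta)=n^2E_\delta R^2-n^2E_\delta(R+W)^2.\tag{A.13}
$$

Let $\theta=\beta_0+(1-e)\beta_1/e$. Then $m(O;\beta)=m(O;0)-\xi^\top\theta$ and $R=-\bar\xi^\top(\hat\theta-\theta)$. The two factors are $O_*(n^{-1/2})$ and, after scaling, asymptotically independent Gaussian vectors. Here $\Omega=eI/(1-e)$ and $V=I/(1-e)$. With $\mu_1=(1-e)/e^2$, it follows that
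$$
n^2E_\delta R^2\to d(\mu+\mu_1).
$$
This quantity does not depend on $\delta$. Also, $R+W$ is the error of the statistic $S-\bar m(0)$ as an estimator of $-\bar\xi^\top\theta$.

**Step 2: part (a).** Set $\delta=0$ and apply the van Trees inequality conditionally on all covariates and treatments. The information matrices for $\beta_0$ and $\beta_1$, divided by $n$, converge to $(1-e)I/(1-r)$ and $eI$. Fatou's lemma gives
$$
\liminf_n n^2E_0(R+W)^2\ge\mathcal L:=d\{(1-r)\mu+\mu_1\}.\tag{A.14}
$$
With (A.13), this proves the upper bound.

Suppose $G_n(0)\to dr\mu$ along a subsequence. Let $R^\circ$ be $R$ with $\hat\beta_0$ replaced by the pooled least-squares fit, projected onto $\mathcal B_0$. For fixed $\delta$, $nR^\circ=O_*(1)$, and its limit in distribution has second moment $\mathcal L+r^2\delta^\top\Omega\delta$. Thus both $R+W$ and $R^\circ$ attain (A.14) along the subsequence.

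Their average also obeys (A.14), since the van Trees inequality holds for every statistic. The parallelogram identity gives $n^2E_0(R+W-R^\circ)^2\to0$. Hence $n(R+W-R^\circ)\to0$ in probability at every fixed $\delta$. Along the subsequence, Fatou's lemma now gives
$$
\limsup G_n(\delta)\le dr\mu-r^2\delta^\top\Omega\delta .
$$
This is negative for large $\delta$, so $S$ is not harmless.

**Step 3: part (b).** The argument adapts the link between admissibility and recurrence in Brown (1971). Let $\chi$ be smooth and compactly supported, with $\chi=1$ on the unit ball. Give $\delta$ the prior density $\chi^2/\int\chi^2$. Its information matrix satisfies $\operatorname{tr}\mathcal J=4\int|\nabla\chi|^2/\int\chi^2$.

In the van Trees inequality for $(\beta_0,\beta_1,\delta)$, restrict to directions $(y_0,y_1,-\sqrt n\,y_0)$. These leave the external law unchanged. The lower limit of the prior average of $n^2E_\delta(R+W)^2$ is then at least
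$$
\operatorname{tr}\{\Omega(V^{-1}+\mathcal J)^{-1}\}+d\mu_1 .
$$
Since $(V^{-1}+\mathcal J)^{-1}\succeq V-V\mathcal JV$, every bias-preserving estimator satisfies
$$
\limsup_n\int G_n(\delta)\chi(\delta)^2\,d\delta\le C\int|\nabla\chi|^2.\tag{A.15}
$$
For $d\le2$, the right side can be made arbitrarily small. To see this, smooth the function $\min\{1,(1-\log(|\delta|/2)/\log K)_+\}$ and let $K\to\infty$.

Apply (A.15) to $T+W/2$. This estimator is bias-preserving and has gain $G_n(\delta)/2+n^2E_\delta W^2/4$. If $S$ is harmless, we conclude that
$$
\int_{|\delta|\le1}n^2E_\delta W^2\,d\delta\to0 .
$$
Thus $nW\to0$ in probability along some bounded sequence $\delta_n$, and hence also at $\delta=0$. For any $a>0$, (A.13) gives
$$
G_n(0)\le E_0[(nR)^2\mathbf 1(|nW|>a)]+2a\,E_0|nR| .
$$
The fourth moment of $nR$ is bounded, so $\limsup G_n(0)\le Ca$. Letting $a\to0$ and using harmlessness proves (b).

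**Step 4: part (c).** The corrections $D$ and $F$ are bounded for each $n$ and have mean zero under every trial law with propensity $e$. So $\tilde\tau$ is bias-preserving. Conditions 1–4 hold uniformly on the support of $\pi$, so it is harmless by Theorem 1(b).

At $\delta=0$ we have $M=\mu I$, $Q=(\mu V)^{-1}$, $\nu=0$, $c=1/\mu$, and $\zeta+Z\sim N(0,V/r)$. Let $K$ be chi-squared with $d$ degrees of freedom, and put $y=1/(r+K)$. Theorem 1(d), with Fatou's lemma over $\beta$, gives
$$
\liminf_nG_n(0)\ge(d-2)r\mu\,\{(d-2)Ey+(d+2)rEy^2\}.
$$
It remains to show that the expression in braces exceeds one. Integration by parts gives $E[(K-d)y^j]=-2jE[Ky^{j+1}]$, or equivalently
$$
Ey^{j-1}=(r+d-2j)Ey^j+2jrEy^{j+1}.
$$
Using $j=1$ and then $j=2$, the expression in braces equals
$$
1+r(dEy^2-Ey)=1+rE[\{(4-r)K-r^2\}y^3].
$$
For $j=3$, the bound $y\le1/r$ gives $dEy^3\le(1+6/r)E[Ky^3]$. Hence $E[Ky^3]\ge(3r/7)Ey^3$. Since $(4-r)3r/7>r^2$ for $0<r<1$, the last expectation in the display is positive. $\square$
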